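# Computing Leading Minors, Pivot Supports and Hermite Forms of Integer Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give Las Vegas algorithms for three elimination problems on integer matrices with entries of absolute value at most $2^\beta$. All leading principal minors of an $n\times n$ matrix are computed in expected $\tilde O(n^\omega\beta)$ bit operations. This is the cost of one determinant, and a factor $n$ below the best bound known to us. For an $m\times n$ matrix of full row rank, we find in $\tilde O(m^{\omega-1}n\beta)$ the column rank profile, as well as a column basis in which all columns have polynomially bounded coordinates. We compute the Hermite form of such a matrix in $\tilde O(m^2n\beta)$. For $n\ge 2m$, this is the worst-case size of the form up to logarithmic factors. The common tool is a compression procedure which does for integer matrices what minimal kernel bases do for polynomial matrices, without using lattice reduction.

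## 1 Introduction

Elimination on an integer matrix yields three kinds of data. It locates the pivots. It gives their values, which are ratios of nested minors. It also produces an echelon basis of the row lattice, whose canonical version is the Hermite form. Since the work of Edmonds [6] and Bareiss [2], the cost of elimination has been governed by the growth of intermediate entries, which become about $n$ times as long as those of the input.

We count bit operations. The largest absolute value of an entry of $M$ is written $\|M\|$, and inputs satisfy $\|M\|\le2^\beta$ for an integer $\beta\ge1$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in the dimensions and in $\beta$. We fix $2<\omega\le3$ such that $n\times n$ matrices over a ring can be multiplied in $O(n^\omega)$ ring operations. Our algorithms are *Las Vegas*: their output is always correct, and the bounds are on expected cost.

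For an $n\times n$ matrix, the cost $\tilde O(n^\omega\beta)$ of one matrix product was reached by Storjohann for the determinant and for one linear system [19], and later for the rank [20]. Birmpilis, Labahn and Storjohann reached it for the Smith form with multipliers [3]. They also compute the Hermite form of a nonsingular matrix in $\tilde O(n^3\beta)$ [4]. For the whole sequence of leading minors, we know of no published bound better than $\tilde O(n^{\omega+1}\beta)$, which comes from multimodular elimination or from $n$ separate determinants.

Rectangular matrices over $\mathbb K[x]$ were studied by Neiger, Rosenkilde and Solomatov [15]. They split the computation of a normal form into two tasks: finding the columns that carry the pivots, which they call the *pivot support*, and then computing the remaining columns. They point out that these remaining columns can make a Hermite form much larger than the input. For an $m\times n$ matrix of full row rank and degree $d$, their worst-case bound for this form is $\tilde O(m^\omega nd)$. Over $\mathbb Z$, the corresponding bound is $\tilde O(mnr^{\omega-1}\beta)$ in rank $r$ [22, 18], whereas the output has only $\tilde O(r^2n\beta)$ bits.

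Fast elimination over $\mathbb K[x]$ relies on minimal kernel bases [11, 23, 14]. Eliminating all but $k$ columns of a nonsingular $n\times n$ matrix of degree $d$ with such a basis leaves a $k\times k$ matrix of average row degree at most $nd/k$. The product of dimension and degree is thus preserved along a recursion. Over $\mathbb Z$, a short kernel basis calls for lattice reduction, and the absence of such tools is noted in [4]. Writing down the $k\times k$ Schur complement instead takes up to about $k^2n\beta$ bits, a factor $k$ too many.

Our first contribution removes this obstacle. In $\tilde O(n^\omega\beta)$ operations, we replace an $n\times n$ matrix by one of dimension $O(k\log n)$, with entries of $\tilde O(n\beta/k)$ bits. Up to a known scalar, the two matrices have the same determinant as a function of their trailing $k\times k$ blocks (Corollary 4.2). The procedure can be iterated, so that $n$ related determinants cost about as much as one.

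**Theorem 1.1.** *Let $A\in\mathbb Z^{n\times n}$ with $\|A\|\le2^\beta$. A Las Vegas algorithm computes all leading principal minors of $A$ using $\tilde O(n^\omega\beta)$ bit operations. The same bound holds for the determinants*
$$\det(A+u_1v_1+\dots+u_iv_i),\qquad 1\le i\le n,$$
*where the column vectors $u_i$ and the row vectors $v_i$ are given and have integer entries bounded by $2^\beta$.*

Any of these determinants may vanish, and nothing is assumed about conditioning. Applied to a Gram matrix, the theorem gives the exact squared Gram–Schmidt norms of a lattice basis in matrix multiplication time.

Our second contribution concerns the pivot support. For the Hermite form, this is the column rank profile. For the Popov form over $\mathbb K[x]$, it is a set $J$ of columns such that $M_J^{-1}M$ has entries of nonpositive degree. The integer counterpart of the latter is a set $J$ for which $M_J^{-1}M$ has small entries, that is, an approximately dominant submatrix [7].

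**Theorem 1.2.** *Let $M\in\mathbb Z^{m\times n}$ have rank $m$ and $\|M\|\le2^\beta$. Each of the following is computed by a Las Vegas algorithm using $\tilde O(m^{\omega-1}n\beta)$ bit operations:*

1. *the column rank profile of $M$;*
2. *a random set $J$ of $m$ columns, drawn with probability exactly $\det(M_J)^2/\det(MM^{\mathsf T})$;*
3. *a set $J$ of $m$ columns with $M_J$ nonsingular and $\|M_J^{-1}M\|_F^2\le2m(n-m+1)$.*

In item 1 the point is certainty, since a profile that is only probably correct can be read off modulo a random prime. Item 2 is volume sampling [5], and its use for item 3 is known [1]. The new part is the bit complexity: exact versions of the usual methods work with numbers $m$ times as long as the input entries.

Our third contribution reduces the Hermite form of an arbitrary matrix to the nonsingular case.

**Theorem 1.3.** *Let $M\in\mathbb Z^{m\times n}$ have rank $r\ge1$ and $\|M\|\le2^\beta$. A Las Vegas algorithm computes its Hermite form using*

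- *$\lceil m/r\rceil$ Hermite forms of nonsingular matrices of dimension at most $3r$, with entries bounded by $2r\,2^\beta$, and*
- *$\tilde O(mnr^{\omega-2}\beta+r^2(n-r)\beta)$ further bit operations.*

*With the algorithm of [4] for the nonsingular case, the total is $\tilde O(mnr^{\omega-2}\beta+(m+n)r^2\beta)$.*

The term $r^2(n-r)\beta$ is the worst-case size of the columns without pivots (Remark 2). Hence the total $\tilde O(m^2n\beta)$ for full row rank is optimal up to logarithmic factors when $n\ge2m$. We make no optimality claim for nearly square or tall matrices, where the nonsingular calls may dominate. Any faster algorithm for those calls can be substituted.

## 2 Preliminaries

### 2.1 Basic notation

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{I,J}$, and $M_J$ stands for $M_{*,J}$. The Frobenius norm is $\|\cdot\|_F$, and $\{x\}\in[0,1)$ is the fractional part of $x$. For rational matrices, $P\equiv P'$ means that $P-P'$ has integer entries.

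For $Z$ invertible, two Schur complements give
$$\det\begin{bmatrix}A&U&0\\0&Z&Y\\V&0&\mathrm{Id}\end{bmatrix}=\det(Z)\,\det(A+UZ^{-1}YV).\tag{1}$$

### 2.2 Hermite forms

Let $M\in\mathbb Z^{m\times n}$ have rank $r$. Its *column rank profile* is the lexicographically smallest list $j_1<\dots<j_r$ of indices of independent columns. Its *Hermite form* is the unique $H\in\mathbb Z^{r\times n}$ such that:

- the rows of $H$ are a basis of the row lattice of $M$;
- row $i$ vanishes before column $j_i$, and $H_{i,j_i}>0$;
- $0\le H_{i',j_i}<H_{i,j_i}$ for $i'<i$.

The following is immediate from triangularity.

**Lemma 2.1.** *Let $H$ be the Hermite form of a nonsingular matrix with row lattice $\Lambda$, and let $K$ be an interval of indices. Take the vectors of $\Lambda$ that vanish before $K$ and restrict them to $K$. The resulting lattice has Hermite form $H_{K,K}$.*

### 2.3 Computational tools

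Besides fast integer arithmetic and elimination over prime fields, we use three published results. In each of them, the input has integer entries bounded by $2^b$.

**Theorem 2.2 ([19, 20]).** *There are Las Vegas algorithms which compute the determinant of an $N\times N$ matrix in $\tilde O(N^\omega b)$ bit operations, and the rank $r$ of a nonzero $m\times n$ matrix in $\tilde O(mnr^{\omega-2}b)$ bit operations.*

The next result computes the outer product adjoint formula introduced in [21]. We list the invariant factors in decreasing order.

**Theorem 2.3 ([3, Sec. 9]).** *Let $S\in\mathbb Z^{N\times N}$ be nonsingular. In $\tilde O(N^\omega b)$ bit operations, a Las Vegas algorithm computes the invariant factors $s_1,\dots,s_N$ of $S$, where $s_{i+1}\mid s_i$ and $\prod_is_i=|\det S|$, together with integer column vectors $v_i$ and row vectors $u_i$ having entries in $[0,s_i)$, such that*
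$$S^{-1}\equiv\sum_{i=1}^N v_iu_i/s_i.$$

**Theorem 2.4 ([4]).** *A Las Vegas algorithm computes the Hermite form of a nonsingular $N\times N$ matrix in $\tilde O(N^3b)$ bit operations.*

## 3 Compression via random completion

**Definition 3.1.** For $R\in\mathbb Z^{N\times N}$ and $1\le k\le N$, let $R_Y$ be the matrix obtained by adding a $k\times k$ matrix $Y$ to the trailing $k\times k$ block of $R$. We write $f_{R,k}(Y)=\det R_Y$, a polynomial in the entries of $Y$.

We look for a matrix of dimension close to $k$, with short entries, whose polynomial is a multiple of $f_{R,k}$. Theorem 2.3 describes an inverse compactly, but only modulo integers, and the missing integer part can be huge. We therefore perturb the trailing block at random, so that the corresponding block of the inverse becomes small and is determined by its class modulo integers. This step is modelled on the random completion of [15, Sec. 3].

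First, we detect the degenerate case.

**Lemma 3.2.** *The polynomial $f_{R,k}$ is nonzero if and only if the first $N-k$ rows of $R$ are independent and the first $N-k$ columns of $R$ are independent.*

*Proof.* These rows and columns do not involve $Y$, so the condition is necessary. Assume that it holds. Invertible rational operations on these rows and columns turn the leading block into $\mathrm{diag}(\mathrm{Id}_\rho,0)$ for some $\rho$. Eliminating $\mathrm{Id}_\rho$ leaves
$$\begin{bmatrix}0&B\\C&Y+Y_0\end{bmatrix},$$
where $Y_0$ is constant, $B$ has $z=N-k-\rho$ independent rows, and $C$ has $z$ independent columns. Operations on the last $k$ rows and columns give $B=[\mathrm{Id}_z\ \ 0]$ and $C=B^{\mathsf T}$. On the trailing block they amount to an invertible affine change of the variables. The determinant is now, up to sign, the trailing minor of order $k-z$ of a matrix of independent variables, so it is nonzero. ∎

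Let $E=[0\ \ \mathrm{Id}_k]^{\mathsf T}\in\mathbb Z^{N\times k}$. When $R_\Sigma$ is nonsingular, set
$$\delta=\det R_\Sigma,\qquad P=E^{\mathsf T}R_\Sigma^{-1}E.$$
Since $R_Y=R_\Sigma+E(Y-\Sigma)E^{\mathsf T}$, Sylvester's determinant identity gives
$$f_{R,k}(Y)=\delta\,\det\big(\mathrm{Id}_k+P(Y-\Sigma)\big).\tag{2}$$

The next lemma is a discrete relative of the smoothed bounds on inverses in [16]. It concerns only the block $P$, and the rest of $R_\Sigma^{-1}$ may remain huge.

**Lemma 3.3.** *Assume $f_{R,k}\ne0$, and draw the entries of $\Sigma$ independently and uniformly from $\{0,\dots,20k^2-1\}$. With probability more than $1/2$, the matrix $R_\Sigma$ is nonsingular and $\|P\|\le1/4$.*

*Proof.* The polynomial $f_{R,k}$ has degree at most $k$. By the Schwartz–Zippel lemma, $\delta=0$ with probability at most $k/(20k^2)$.

Fix all entries of $\Sigma$ except $\Sigma_{ij}$. Then $\delta=a\Sigma_{ij}+a'$, where $a$ is the cofactor of that entry, and $P_{ji}=a/\delta$ whenever $\delta\ne0$. Thus $|P_{ji}|>1/4$ requires $a\ne0$ and $|\Sigma_{ij}+a'/a|<4$. This holds for at most 8 values of $\Sigma_{ij}$. The total failure probability is at most $(k+8k^2)/(20k^2)<1/2$. ∎

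Theorem 2.3 writes $P$ with $N$ terms. We bring this number close to $k$, at the price of a slightly larger product of denominators.

**Lemma 3.4.** *Assume $\delta\ne0$ and $\|R_\Sigma\|\le2^b$, and let $\lambda\ge1$ be an integer. In $\tilde O(N^\omega b)$ bit operations one can compute $q\le(\lambda+1)k$ positive integers $s_i$, and vectors $v_i\in\mathbb Z^{k\times1}$, $u_i\in\mathbb Z^{1\times k}$ with entries in $[0,s_i]$, such that*
$$P\equiv\sum_{i=1}^qv_iu_i/s_i\qquad\text{and}\qquad\prod_{i=1}^qs_i\le|\delta|^{1+1/\lambda}.$$

*Proof.* Apply Theorem 2.3 to $R_\Sigma$ and keep the last $k$ entries of each vector. Let $t=\lambda k$. If $N\le t$, we are done.

Otherwise let $s=s_{t+1}$, so that $s^{t+1}\le|\delta|$. Since $s_i\mid s$ for $i>t$, the sum of the terms of index $i>t$ is congruent to $W/s$, where
$$W=\sum_{i>t}(s/s_i)\,v_iu_i\ \bmod s.$$
Replace these terms by the $k$ terms $e_jW_{j,*}/s$, where $e_j$ is the $j$th unit column vector. The product of the denominators is then at most $|\delta|s^k\le|\delta|^{1+1/\lambda}$.

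Computing $W$ takes $O(N/k)$ products of $k\times k$ matrices with entries at most $s$. By Hadamard's bound, $\log s\le(\log|\delta|)/k\in\tilde O(Nb/k)$. The cost is thus $\tilde O(N^2k^{\omega-2}b)$, which is within the claim. ∎

We now turn this sum into a Schur complement of a matrix with short entries. The construction adapts state-space realization [13] and partial linearization [8, Sec. 6], [3, Sec. 4]. The states are fractional parts, which keeps all entries bounded.

**Lemma 3.5.** *Take triples $(s_i,v_i,u_i)$ as in Lemma 3.4 and an integer $\xi\ge1$. Put $X=2^\xi$, $\ell_i=1+\lfloor(\log s_i)/\xi\rfloor$ and $D=\sum_i\ell_i$. In $\tilde O((D+k)^\omega\xi)$ bit operations one can compute*
$$L\in\mathbb Z^{D\times D},\quad G\in\mathbb Z^{D\times k},\quad V\in\mathbb Z^{k\times D},\quad Q\in\mathbb Z^{k\times k},$$
*with entries bounded by $DX$ and with $\det L=\prod_is_i$. If $\|P\|\le1/4$, they satisfy $P=VL^{-1}G-Q$.*

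*Proof.* Since $s_i<X^{\ell_i}$, we can write $s_i=\sum_as_{i,a}X^a$ and $v_i=\sum_av_{i,a}X^a$, with $0\le a<\ell_i$ and all digits in $[0,X)$. Let $V$ have columns $v_{i,a}$, and let $Z\in\mathbb Q^{D\times k}$ have rows $\{X^au_i/s_i\}$, in the same order. Then $VZ\equiv P$.

Let $L$ be block diagonal with the $\ell_i\times\ell_i$ blocks
$$L_i=\begin{bmatrix}X&-1&&\\&\ddots&\ddots&\\&&X&-1\\s_{i,0}&\cdots&\cdots&s_{i,\ell_i-1}\end{bmatrix}.$$
For $x_i=(1,X,\dots,X^{\ell_i-1})^{\mathsf T}$ we have $L_ix_i=(0,\dots,0,s_i)^{\mathsf T}$. Replacing the first column of $L_i$ by $L_ix_i$ does not change the determinant, and shows that $\det L_i=s_i$. The $i$th block of rows of $Z$ is congruent to $x_iu_i/s_i$, so $G=LZ$ is an integer matrix. In each row of $L$ and of $V$, the absolute values sum to at most $DX$. In particular $\|G\|\le DX$.

We do not compute $Z$ exactly. Let $e=\xi+\lceil\log(8D)\rceil$. One integer division per entry gives the binary expansion of $u_i/s_i$ to $\ell_i\xi+e$ places. From it we read the truncation $\tilde Z$ of $Z$ to $e$ places. This costs $\tilde O(kD\xi)$ in total.

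The matrices $L\tilde Z$ and $V\tilde Z$ are entrywise within $1/8$ of $LZ$ and $VZ$. Rounding $L\tilde Z$ to the nearest integers therefore gives $G$. Let $Q$ be the rounding of $V\tilde Z$, so that $\|Q\|\le DX$. If $\|P\|\le1/4$, the integer matrix $VZ-P$ is within $3/8$ of $V\tilde Z$, and hence equals $Q$. Since $Z=L^{-1}G$, this is the claim. The two matrix products fit in the stated cost. ∎

> **Algorithm 1: Compress**
>
> *Input:* $R\in\mathbb Z^{N\times N}$; integers $1\le k\le N$ and $\lambda\ge1$.
>
> *Output:* **zero** if $f_{R,k}=0$; otherwise $\gamma\ne0$ and $R'$ with $f_{R',k}=\gamma f_{R,k}$.
>
> 1. If the condition of Lemma 3.2 fails, return **zero**.
> 2. Draw $\Sigma$ as in Lemma 3.3 until $\delta=\det R_\Sigma$ is nonzero.
> 3. Compute the triples $(s_i,v_i,u_i)$ of Lemma 3.4.
> 4. Compute $L,G,V,Q$ by Lemma 3.5, with $\xi=\max(1,\lceil(\log|\delta|)/k\rceil)$.
> 5. If $\begin{bmatrix}R_\Sigma&0&E\\0&L&G\\E^{\mathsf T}&-V&-Q\end{bmatrix}$ does not have rank $N+D$, go to Step 2.
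> 6. Return $\gamma=(-1)^k\det(L)/\delta$ and $R'=\begin{bmatrix}L&G&0\\V&Q&\mathrm{Id}_k\\0&\mathrm{Id}_k&-\Sigma\end{bmatrix}$.

**Proposition 3.6.** *Algorithm 1 is correct. Suppose that $\|R\|\le2^b$, and that $\eta\ge k$ satisfies $|f_{R,k}(\Sigma)|\le2^\eta$ for every $\Sigma$ that can be drawn. Then the algorithm uses $\tilde O((N+\lambda k)^\omega(b+\eta/k))$ bit operations. When it returns a pair:*

- *$R'$ has dimension at most $(\lambda+5)k$;*
- *$\|R'\|\le\max\big(20k^2,\ (\lambda+3)k\,2^{\eta/k+1}\big)$;*
- *$|\gamma|\le2^{\eta/\lambda}$, and the numerator and denominator of $\gamma$ are at most $2^{2\eta}$ in absolute value.*

*Proof.* In Step 5, the Schur complement of the nonsingular block $\mathrm{diag}(R_\Sigma,L)$ is $VL^{-1}G-Q-P$. The test is therefore passed exactly when $P=VL^{-1}G-Q$. In that case, eliminating $L$ from $R'_Y$ gives
$$f_{R',k}(Y)=\det(L)\det\begin{bmatrix}-P&\mathrm{Id}_k\\ \mathrm{Id}_k&Y-\Sigma\end{bmatrix}=(-1)^k\det(L)\det\big(\mathrm{Id}_k+P(Y-\Sigma)\big).$$
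By (2), this equals $\gamma f_{R,k}(Y)$. By Lemmas 3.3 and 3.5, each draw of $\Sigma$ leads to Step 6 with probability more than $1/2$.

We have $\det L\le|\delta|^{1+1/\lambda}$ and $|\delta|\le2^\eta$, which gives the bounds on $\gamma$. Moreover $\log\det L\le2\log|\delta|\le2k\xi$, so $D\le q+2k\le(\lambda+3)k$. Together with $\xi\le\eta/k+1$, this bounds the dimension and the entries of $R'$. The cost follows from Lemmas 3.4 and 3.5, and from Theorem 2.2 for Steps 1, 2 and 5. ∎

## 4 Computing families of determinants

### 4.1 Iterated compression

In this subsection $n=2^\lambda\ge2$, which can be arranged by padding with a leading identity block. An $n\times n$ integer matrix is *admissible* if its entries are bounded by $2^\beta$.

A *window* of width $k$ is a triple $w=(M,I,J)$, where $M$ is admissible and $I,J\subseteq[n]$ have size $k$. Its polynomial $f_w(Y)$ is the determinant of $M$ after $Y$ has been added to the submatrix $M_{I,J}$.

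An admissible matrix $M'$ is *visible* from $w$ if it agrees with $M$ outside $I\times J$. It is then specified by the $k\times k$ matrix $\Delta=(M'-M)_{I,J}$. A *child* of $w$ is a window $(M',I',J')$ of width $k/2$, with $M'$ visible from $w$, $I'\subset I$ and $J'\subset J$.

We start from a root $(M,[n],[n])$, so windows at depth $j\le\lambda$ have width $n/2^j$. Put
$$h=n(\beta+3\lambda+5).$$
By Hadamard's bound, $|f_w(\Sigma)|\le2^h$ for every window $w$ and every $\Sigma$ with entries in $[0,20n^2)$.

A *model* of a window $w$ of depth $j$ and width $k$ is a pair $(c,R)$, with $c\in\mathbb Q$ and $f_w=c\,f_{R,k}$, such that:

- $R$ has dimension at most $(\lambda+5)k$, and $\|R\|\le2^{4h/k}$;
- the numerator and denominator of $c$ are at most $2^{6jh}$ in absolute value;
- either $c=0$, or $h+\log|1/c|\le h(1+1/\lambda)^j$.

The root has the model $(1,M)$. The last condition keeps the determinants handled at every depth within a constant factor of their original length.

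**Proposition 4.1.** *Given a model of a window of width $k$, each of the following can be computed in $\tilde O(k^{\omega-1}n\beta)$ bit operations: the determinant of a given visible matrix, and a model of a given child.*

*Proof.* If $c=0$, all visible determinants vanish and each child has the model $(0,\mathrm{Id}_{k/2})$. Assume $c\ne0$.

A visible matrix has determinant $c\det R_\Delta$. The matrix $R_\Delta$ has dimension $O(\lambda k)$ and entries of $O(h/k)$ bits. Theorem 2.2 thus gives the cost $\tilde O(k^{\omega-1}h)$.

Let $w'=(M',I',J')$ be a child and $k'=k/2$. Permute the rows and columns of $R_\Delta$ so that those corresponding to $I'$ and $J'$ come last, in order. The resulting matrix $R_1$ satisfies $f_{w'}=\pm c\,f_{R_1,k'}$, with a known sign. Hence the hypothesis of Proposition 3.6 holds for $R_1$ and $k'$ with
$$\eta=h(1+1/\lambda)^j<3h.$$

Run Algorithm 1 on $(R_1,k',\lambda)$, at cost $\tilde O((\lambda k)^\omega h/k)$. If it returns **zero**, output $(0,\mathrm{Id}_{k'})$. Otherwise output $(c',R')$, where $c'=\pm c/\gamma$. Then
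$$h+\log|1/c'|\le\eta+\eta/\lambda=h(1+1/\lambda)^{j+1}.$$
The numerator and denominator grow by factors at most $2^{6h}$. Finally, $h/k'\ge3\lambda+6$ exceeds both $\log(20k'^2)$ and $1+\log((\lambda+3)k')$. The bound of Proposition 3.6 therefore gives $\|R'\|\le2^{4h/k'}$. ∎

**Corollary 4.2.** *Let $n\ge2$ and $1\le k\le n$ be arbitrary, and let $M\in\mathbb Z^{n\times n}$ with $\|M\|\le2^\beta$. In $\tilde O(n^\omega\beta)$ bit operations one can compute $c\in\mathbb Q$ and an integer matrix $R$ such that $f_{M,k}=c\,f_{R,k}$. The matrix $R$ has dimension $O(k\log n)$ and entries of $O(n(\beta+\log n)/k)$ bits.*

*Proof.* Pad $M$, and descend through the windows on the trailing indices until the width is the least power of two that is at least $k$. Then set to zero the variables outside the trailing $k\times k$ block. ∎

### 4.2 Sequences of updates

Over a field, updates at positions known in advance can be processed by recursing on small submatrices [10, 17]. We use the same schedule, with models in place of explicit submatrices.

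**Proposition 4.3.** *Let $M_0\in\mathbb Z^{n\times n}$ with $\|M_0\|\le2^\beta$, and let a list of $t$ positions be given in advance. For $\tau=1,\dots,t$, let $M_\tau$ be obtained from $M_{\tau-1}$ by overwriting the entry at the $\tau$th position with an integer bounded by $2^\beta$. This integer may be chosen after $\det M_{\tau-1}$ has been output. Then $\det M_0,\dots,\det M_t$ can be computed in $\tilde O((n+t)n^{\omega-1}\beta)$ bit operations.*

*Proof.* We may assume that $n$ is a power of two. It suffices to treat $t=n$, by cutting the sequence into batches and adding steps that change nothing.

To each dyadic interval of $k$ steps we attach a window $(M,I,J)$ of width $k$. Here $M$ is the matrix just before the first of these steps, and $I\times J$ contains their positions. The whole sequence gets the root.

For either half of such an interval, the matrix at the start of that half is visible from $(M,I,J)$. Its $k/2$ positions lie in $I'\times J'$ for some $I'\subset I$ and $J'\subset J$ of size $k/2$. We can therefore attach a child to it.

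Traverse this tree depth first, in time order. A model is built only when its interval begins, so the values it needs have already been chosen. At width 1, the updated matrix is visible, and we output its determinant. There are $n/k$ windows of width $k$. By Proposition 4.1, each level costs $\tilde O(n^2k^{\omega-2}\beta)\subseteq\tilde O(n^\omega\beta)$. ∎

*Proof of Theorem 1.1.* In (1), let $U$ have columns $u_i$, let $V$ have rows $v_i$, and take $Z=\mathrm{Id}$. Start from $Y=0$ and set its diagonal entries to 1 one after another. After $i$ updates, the determinant is $\det(A+u_1v_1+\dots+u_iv_i)$. Proposition 4.3 applies, in dimension $3n$.

For the leading minors, use $\mathrm{Id}$ in place of $A$, and let $u_i=e_i$ and $v_i=(A-\mathrm{Id})_{i,*}$. After $i$ terms, the sum has the first $i$ rows of $A$ and the last $n-i$ rows of $\mathrm{Id}$. Its determinant is the $i$th leading minor of $A$. ∎

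### 4.3 Entries of the adjugate

For any square matrix $T$, we have
$$\mathrm{adj}(T)_{ji}=\det(T+e_ie_j^{\mathsf T})-\det T.\tag{3}$$
Incrementing an entry and then restoring it takes two updates, so Proposition 4.3 gives the following.

**Corollary 4.4.** *Any $n$ prescribed entries of the adjugate of an $n\times n$ integer matrix $T$ with $\|T\|\le2^\beta$ can be computed in $\tilde O(n^\omega\beta)$ bit operations.*

Whole columns can be obtained at a lower cost per entry.

**Proposition 4.5.** *Let $A\in\mathbb Z^{n\times n}$ be nonsingular, $B\in\mathbb Z^{n\times\ell}$, and $C\in\mathbb Z^{n'\times n}$ with $n'\le n$, all with entries bounded by $2^\beta$. Then $CA^{-1}B$ can be computed exactly in $\tilde O(n^\omega\beta+\ell n^2\beta)$ bit operations.*

*Proof.* By cutting $B$ into blocks, we may assume $\ell\le n$. The sought matrix is the top right block of the inverse of
$$T=\begin{bmatrix}\mathrm{Id}&C&0\\0&A&B\\0&0&\mathrm{Id}\end{bmatrix}.$$
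Pad $T$ to a dimension $N\in O(n)$ that is a power of two. It suffices to compute $\det T$ and the columns of $\mathrm{adj}(T)$ indexed by a set $K$, whose size $\ell'\le2\ell$ we may take to be a power of two.

We build a tree of windows $(T,I,J)$, with $\beta+1$ in place of $\beta$.

- A window of width $k>\ell'$ has $K\subseteq I$. It gets two children, by halving $J$ and shrinking $I$ to a set of size $k/2$ containing $K$.
- A window of width $1<k\le\ell'$ gets four children, by halving both $I$ and $J$.

The leaves are the windows $(T,\{i\},\{j\})$ for $i\in K$ and $j\in[N]$. Each gives one entry of the adjugate by (3).

For $k\ge\ell'$ there are $N/k$ windows of width $k$, costing $\tilde O(N^\omega\beta)$ together. For $k<\ell'$ there are $N\ell'/k^2$ of them, costing $\tilde O(\ell'N^2k^{\omega-3}\beta)\subseteq\tilde O(\ell n^2\beta)$ together. ∎

For comparison, solving the $\ell$ systems separately by [19] costs $\tilde O(\ell n^\omega\beta)$. For $\ell=n$, the softly cubic inversion bound of [21] has an additional term depending on the condition number.

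## 5 Finding the pivot support

Let $M\in\mathbb Z^{m\times n}$ have rank $m$ and $\|M\|\le2^\beta$. For disjoint sets $C,F\subseteq[n]$ of chosen and free columns, put
$$\Phi(C,F)=\sum_{\substack{C\subseteq J\subseteq C\cup F\\|J|=m}}\det(M_J)^2.$$
By the Cauchy–Binet formula, $\Phi(\emptyset,[n])=\det(MM^{\mathsf T})>0$. Both kinds of pivot support come from one scan of the columns, with different decision rules.

> **Algorithm 2: ScanColumns**
>
> *Input:* $M\in\mathbb Z^{m\times n}$ of rank $m$; a rule, *greedy* or *random*.
>
> *Output:* the set in item 1 (greedy) or item 2 (random) of Theorem 1.2.
>
> 1. $C\leftarrow\emptyset$.
> 2. For $j=1,\dots,n$, with $F=\{j+1,\dots,n\}$:
>    - $p\leftarrow\Phi(C\cup\{j\},F)\,/\,\Phi(C,F\cup\{j\})$;
>    - add $j$ to $C$ if $p>0$ (greedy), or with probability $p$ (random).
> 3. Return $C$.

**Proposition 5.1.** *Algorithm 2 is correct and can be implemented in $\tilde O(m^{\omega-1}n\beta)$ bit operations.*

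*Proof.* We have $\Phi(C,F\cup\{j\})=\Phi(C\cup\{j\},F)+\Phi(C,F)$. Under either rule, the next denominator is one of these two summands and is positive. The output is therefore a column basis. The greedy rule accepts $j$ whenever some basis extending the earlier decisions contains it, so it returns the lexicographically smallest basis. Under the random rule, the probabilities of the decisions telescope to $\det(M_J)^2/\det(MM^{\mathsf T})$.

As in [15, Sec. 4.2], we handle wide matrices by blocks, keeping only the columns selected so far. Let $K$ be a block of at most $m$ consecutive indices. Let $C_0$ be the set accepted before $K$, and $F_0$ the set of indices after $K$. Put $B=C_0\cup K$ and $W=M_{F_0}M_{F_0}^{\mathsf T}$. The matrices $W$ for all blocks are suffix sums of $\lceil n/m\rceil$ products of size $m$, so they cost $\tilde O(m^{\omega-1}n\beta)$ in total.

Let $Y=\mathrm{diag}(y_j)$ and $Z=\mathrm{diag}(z_j)$ be indexed by $B$. By (1) and the Cauchy–Binet formula,
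$$\det\begin{bmatrix}W&M_B&0\\0&Z&Y\\M_B^{\mathsf T}&0&\mathrm{Id}\end{bmatrix}=\sum_{\substack{J\subseteq B\cup F_0\\|J|=m}}\det(M_J)^2\prod_{j\in B\cap J}y_j\prod_{j\in B\setminus J}z_j.$$
This is an identity of polynomials, so it also holds for singular $Z$. Set $(y_j,z_j)$ to $(1,0)$ for accepted columns, $(0,1)$ for rejected ones, and $(1,1)$ for undecided ones. The determinant is then the current value of $\Phi$.

For each $j\in K$ we schedule three updates, at the positions of $z_j$, $z_j$ and $y_j$. The first sets $z_j=0$ and yields the numerator of $p$. If $j$ is accepted, the other two change nothing. Otherwise they set $z_j=1$ and $y_j=0$.

The matrix has dimension at most $5m$ and entries bounded by $n4^\beta$. By Proposition 4.3, each block costs $\tilde O(m^\omega\beta)$. A decision with exact probability $p$ is made by comparing random bits with the binary digits of $p$, of which $O(1)$ are needed on average. ∎

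*Proof of Theorem 1.2.* Only item 3 remains. For a basis $J$, Cramer's rule gives
$$\det(M_J)^2\,\|M_J^{-1}M\|_F^2=m\det(M_J)^2+\sum_{J'}\det(M_{J'})^2,$$
where $J'$ ranges over the $m(n-m)$ sets obtained from $J$ by one exchange. Sum this over all bases $J$, and note that each $J'$ occurs at most $m(n-m)$ times. Under the random rule, the expectation of $\|M_J^{-1}M\|_F^2$ is thus at most $m(n-m+1)$. By Markov's inequality, a sample satisfies item 3 with probability at least $1/2$.

To test a sample, note that $\|M_J^{-1}M\|_F^2$ is the trace of $(M_JM_J^{\mathsf T})^{-1}MM^{\mathsf T}$. The latter matrix is the top right block of the inverse of
$$\begin{bmatrix}M_JM_J^{\mathsf T}&-MM^{\mathsf T}\\0&\mathrm{Id}_m\end{bmatrix}.$$
Its trace is obtained exactly from one determinant and $m$ entries of the adjugate, by Corollary 4.4. We sample until the test succeeds. ∎

**Remark 1.** The counterpart of a shift $s\in\mathbb Z^n$ is a weight $2^{s_j}$ on column $j$. Scaling the columns extends Theorem 1.2 to this setting, with $\beta+\max(s)-\min(s)$ in place of $\beta$. We do not obtain a bound independent of $s$.

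## 6 From the pivot support to the Hermite form

Let $M\in\mathbb Z^{m\times n}$ have rank $r\ge1$ and column rank profile $J$. Following the plan of [15, Sec. 6], we first compute the columns $J$ of the Hermite form and then deduce the others. Let $I$ index $r$ independent rows, so that $A=M_{I,J}$ is nonsingular.

**Lemma 6.1.** *If $H_0\in\mathbb Z^{r\times r}$ is the Hermite form of $M_J$, then the Hermite form of $M$ is $H_0A^{-1}M_{I,*}$.*

*Proof.* Restriction to $J$ is a bijection from the rational row space of $M$ to $\mathbb Q^r$, with inverse $w\mapsto wA^{-1}M_{I,*}$. It maps the row lattice of $M$ onto that of $M_J$. Since $J$ is the column rank profile, it maps the Hermite form of $M$ to a basis in Hermite form, which must be $H_0$. ∎

Some columns of $H_0$ may have long entries, so we use partial linearization [8, 3]. Put $X=2^{\beta+\lceil\log r\rceil}$, so that $|\det A|\le X^r$ by Hadamard's bound.

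Let $H_0$ be any nonsingular $r\times r$ Hermite form whose determinant divides $\det A$. Let $\ell_j$ be the least integer with $(H_0)_{jj}<X^{\ell_j}$. Then $D=\sum_j\ell_j\le2r$. Index the coordinates of $\mathbb Z^D$ by the pairs $(j,a)$ with $0\le a<\ell_j$, placing $(1,0),\dots,(r,0)$ last. Define three matrices:

- $E\in\mathbb Z^{D\times r}$, whose row $(j,a)$ is $X^a$ times the $j$th unit row vector;
- $\hat H\in\mathbb Z^{r\times D}$, which holds the base-$X$ digits of $H_0$, so that $H_0=\hat HE$;
- $\Gamma\in\mathbb Z^{(D-r)\times D}$, whose rows are $(e_{j,a}-Xe_{j,a-1})^{\mathsf T}$ for $a\ge1$.

With $F=[0\ \ \mathrm{Id}_r]^{\mathsf T}\in\mathbb Z^{D\times r}$, the matrix $T=\begin{bmatrix}\Gamma\\F^{\mathsf T}\end{bmatrix}$ is unit triangular after reordering, and $TE=F$. Consequently the rows of $\Gamma$ are a basis of the integer left kernel of $E$, and
$$H_0=\hat H\,T^{-1}F.\tag{4}$$

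The next lemma combines this linearization with the bordering by an identity block used in [9].

**Lemma 6.2.** *Let $B$ be an integer matrix with $r$ columns and at most $r$ rows. The matrix*
$$\begin{bmatrix}\Gamma&0\\\hat H&0\\BF^{\mathsf T}&\mathrm{Id}\end{bmatrix}$$
*is nonsingular, of dimension at most $3r$. In its Hermite form, the diagonal block with indices $D-r+1,\dots,D$ is the Hermite form of $\begin{bmatrix}H_0\\B\end{bmatrix}$.*

*Proof.* The rows of $\Gamma$ and $\hat H$ generate the preimage of the row lattice of $H_0$ under $w\mapsto wE$. This preimage has rank $D$, which gives nonsingularity.

Since $F^{\mathsf T}E=\mathrm{Id}_r$, adding the rows of $BF^{\mathsf T}$ gives the preimage of the lattice $\Lambda$ generated by the rows of $H_0$ and $B$. A vector $(0,w')$ with $w'\in\mathbb Z^r$ lies in this preimage exactly when $w'\in\Lambda$. Lemma 2.1 concludes the proof. ∎

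> **Algorithm 3: RectangularHermite**
>
> *Input:* a nonzero matrix $M\in\mathbb Z^{m\times n}$ with $\|M\|\le2^\beta$.
>
> *Output:* the Hermite form of $M$.
>
> 1. Compute the rank $r$ and a set $I$ of $r$ independent rows.
> 2. $J\leftarrow$ ScanColumns$(M_{I,*},\text{greedy})$; $A\leftarrow M_{I,J}$; $\bar J\leftarrow[n]\setminus J$.
> 3. $H_0\leftarrow$ the Hermite form of $A$.
> 4. Cut the remaining rows of $M_J$ into $\lceil m/r\rceil-1$ blocks of at most $r$ rows. For each block $B$, replace $H_0$ by the Hermite form of $\begin{bmatrix}H_0\\B\end{bmatrix}$, using Lemma 6.2.
> 5. Return the matrix $H$ with $H_J=H_0$ and $H_{\bar J}=H_0A^{-1}M_{I,\bar J}$.

*Proof of Theorem 1.3.* The matrices $M$ and $M_{I,*}$ have the same rational row space, hence the same column rank profile. Throughout Step 4, the row lattice of $H_0$ contains that of $A$, so $\det H_0$ divides $\det A$ and Lemma 6.2 applies. After that step, $H_0$ is the Hermite form of $M_J$. Correctness follows from Lemma 6.1.

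In Step 1, the rank is given by Theorem 2.2. To find $I$, we run rank-sensitive elimination [12] modulo random primes of $O(\log(r\beta)+1)$ bits until $r$ independent rows appear. A fixed nonzero minor of order $r$ has $O(r(\beta+\log r))$ prime divisors, so $O(1)$ trials suffice on average. This step costs $\tilde O(mnr^{\omega-2}\beta)$. Step 2 fits in the same bound by Proposition 5.1.

Steps 3 and 4 make $\lceil m/r\rceil$ calls on nonsingular matrices of dimension at most $3r$, with entries bounded by $X\le2r\,2^\beta$. Forming these matrices costs $\tilde O(mr\beta)$.

For Step 5, equation (4) gives
$$H_0A^{-1}M_{I,\bar J}=\begin{bmatrix}\hat H&0\end{bmatrix}\begin{bmatrix}T&-F\\0&A\end{bmatrix}^{-1}\begin{bmatrix}0\\M_{I,\bar J}\end{bmatrix}.$$
The middle matrix has dimension at most $3r$, and the three matrices have entries bounded by $X$. By Proposition 4.5, this step costs $\tilde O(r^\omega\beta+r^2(n-r)\beta)$.

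Finally, with Theorem 2.4 the nonsingular calls cost $\tilde O(mr^2\beta)$ together. ∎

**Remark 2.** As in the polynomial example of [15, Sec. 1], a unimodular block forces a large output. Let $U$ be the $r\times r$ matrix with 1 on the diagonal, $-2^\beta$ on the superdiagonal, and 0 elsewhere. Let $B$ consist of $n-r$ copies of the column $e_r$. The Hermite form of $[U\ \ B]$ is $[\mathrm{Id}_r\ \ U^{-1}B]$, and every entry in row $i$ of $U^{-1}B$ equals $2^{\beta(r-i)}$. Writing this form in binary takes at least $(n-r)\beta\,r(r-1)/2$ bits.

**Remark 3.** The Hermite form of $[M\ \ \mathrm{Id}_m]$ is $[UM\ \ U]$, where $U$ is unimodular and $UM$ is the Hermite form of $M$ followed by zero rows. Theorem 1.3 therefore also yields a unimodular transformation, and with it a basis of the integer left kernel of $M$, in $\tilde O(m^2(m+n)\beta)$ bit operations.
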